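\documentclass[a4paper]{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\mat}[1]{\mathsf{#1}}
\newcommand{\one}{\mathtt{1}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\K}{\mathcal{K}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\mbyn}{m\times n}
\DeclareMathOperator{\cov}{cov}

\title{Counting Overlaps in Almost Separable Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Two sets of $k$ columns of an $\mbyn$ binary matrix overlap if they have the same disjunction. Aldridge, Baldassini and Gunderson obtained almost separable matrices by making the average number of overlaps per set small. We determine how small this average can be, over all matrices. Let $k=n^{1-\beta}$ with $\beta\in(0,1)$ fixed, and let $m$ lie between $(1+\delta)k\log_2(n/k)$ and $(1-\delta)k\ln n/(\ln2)^2$ for a fixed $\delta>0$. We prove that the least possible average number of $k$-sets with the same disjunction as a random $k$-set is
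\[ I_0\left((2+o(1))\sqrt{kn}\,\ee^{-(\ln2)^2m/k}\right), \]
where $I_0$ is the modified Bessel function. Hence the best group testing rate obtainable from the plain union bound, with any design, is exactly $\min\{1,(2\ln2)\beta/(2-\beta)\}$. We prove a corresponding formula for the $\rho$th moment whenever $0<\rho\le\ln2/(1-\ln2)$, and for larger $\rho$ on a narrower range of $m$.
\end{abstract}

\section{Introduction}

Consider a binary matrix $\mat A$ with $m$ rows and $n$ columns. For a set $\K$ of columns, let $S(\K)$ be the set of rows in which at least one of them has a $\one$. Two different $k$-sets $\K$ and $\L$ \emph{overlap} if $S(\K)=S(\L)$. A matrix without overlaps is $k$-separable. A matrix in which only a small proportion of the $k$-sets take part in an overlap is \emph{almost $k$-separable} (Definition \ref{defsep}).

Such matrices are the designs used in nonadaptive group testing. The columns are items, the rows are pools, $\K$ is the set of defective items and $S(\K)$ is the set of positive tests. The sets that overlap $\K$ are the wrong answers that the tests fail to exclude. The efficiency of a design is measured by its \emph{rate} $\log_2\binom nk/m$. Throughout the paper $k=n^{1-\beta}$, rounded to an integer, where $\beta\in(0,1)$ is fixed and $n\to\infty$.

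Aldridge, Baldassini and Gunderson \cite{ABG} showed that almost separability needs only $O(k\log n)$ rows. They take a matrix with independent entries, and bound the probability that $\K$ is in an overlap by the expected number of sets overlapping it. Their argument therefore gives more than almost separability: it gives a matrix with $o\bigl(\binom nk\bigr)$ overlaps in total. For $\beta$ up to about $0.92$ its rate is
\begin{equation}\label{oldrate}
 \frac{2}{\ee\ln2}\,\frac{\beta}{2-\beta}\approx1.06\,\frac{\beta}{2-\beta}.
\end{equation}

The optimal rate for almost separability has since been found by Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick \cite{CGHL1,CGHL2}, and it is well above \eqref{oldrate}. That result does not control the number of overlaps, because a few exceptional sets may take part in a great many. So it leaves open how far the counting statement of \cite{ABG} can be improved. In particular, one may ask how much of the loss in \eqref{oldrate} is due to the choice of matrix, and how much to the union bound.

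Our main result (Theorem \ref{mainthm}) solves the underlying extremal problem. Fix $\delta>0$ and suppose that
\[ (1+\delta)\,k\log_2\frac nk\le m\le(1-\delta)\frac{k\ln n}{(\ln2)^2}. \]
Then the minimum, over all $\mbyn$ matrices, of the number of ordered pairs of $k$-sets $(\K,\L)$ with $S(\K)=S(\L)$, including those with $\K=\L$, is
\begin{equation}\label{bessel}
 \binom nk\,I_0\left((2+o(1))\sqrt{kn}\,\ee^{-(\ln2)^2m/k}\right),
 \qquad\text{where } I_0(2t)=\sum_{c\ge0}\frac{t^{2c}}{c!^2}.
\end{equation}
It follows that \eqref{oldrate} can be raised to
\[ \min\left\{1,\ 2\ln2\,\frac{\beta}{2-\beta}\right\}\approx\min\left\{1,\ 1.39\,\frac{\beta}{2-\beta}\right\}, \]
and no further (Theorem \ref{ratethm}). It also follows that, for $\beta<2/(1+2\ln2)\approx0.838$, \emph{every} almost separable matrix of optimal rate has on average $\exp(n^{\Omega(1)})$ overlaps per set, although most sets have none (Corollary \ref{lottery}).

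The same proof treats the $\rho$th moment of the number of sets consistent with the tests. We find the best rate at which this moment stays close to $1$, provided that $0<\rho\le\ln2/(1-\ln2)\approx2.26$, or that $\beta\le1/2$ and $\rho>0$ is arbitrary. Whenever this rate is below $1$, we locate the necessary number of rows to within $o(k)$.

\section{Almost separable matrices}

We first fix notation and recall what is known. Write $S_i$ for the support of column $i$, so that $S(\K)=\bigcup_{i\in\K}S_i$. We put $\lambda=\ln2$ and $x_+=\max\{x,0\}$.

\begin{definition}\label{defsep}
The \emph{multiplicity} $N(\K)$ of a $k$-set $\K$ is the number of $k$-sets $\L$, including $\K$ itself, with $S(\L)=S(\K)$. The matrix is \emph{$\epsilon$-almost $k$-separable} if at most $\epsilon\binom nk$ of the $k$-sets have $N(\K)>1$.

A set $\B$ of columns \emph{covers} a column $i\notin\B$ if $S_i\subseteq S(\B)$. We write $\cov(\B)$ for the number of columns that $\B$ covers.
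\end{definition}

For fixed $k$, almost separable matrices of rate tending to $1$ go back to Malyutov \cite{malyutov}. Seb\H o \cite{sebo} and Zhigljavsky \cite{zhig} obtained them from the union bound, and Noonan and Zhigljavsky \cite{NZ} use the same bound to compare random designs of finite size. For growing $k$, Scarlett and Cevher \cite{SC} improved on \cite{ABG} by an information-theoretic analysis of matrices with independent entries, reaching rate $1$ for $\beta\ge2/3$. The final answer is as follows. We quote it only for comparison.

\begin{theorem}[\cite{CGHL1,CGHL2}]\label{capacity}
For fixed $\epsilon\in(0,1)$, the least number of rows of an $\epsilon$-almost $k$-separable matrix is $(1+o(1))m^*$, where
\[ m^*=\max\left\{k\log_2\frac nk,\ \frac{k\ln k}{\lambda^2}\right\}. \]
\end{theorem}

The upper bound in \cite{CGHL1} counts, in expectation, the sets $\L$ that are far from $\K$. Its authors observe that for their random design this count fails when $\L$ is near $\K$, since rare instances with many solutions dominate the mean. They call this a `lottery phenomenon', and avoid it by an expansion argument.

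A matrix is \emph{almost $k$-disjunct} if most $k$-sets have $\cov(\K)=0$. Johnson, Aldridge and Scarlett \cite{JAS} showed that $(1+\delta)k\ln n/\lambda^2$ rows suffice for this stronger property, using columns of nearly constant weight. The range of $m$ in \eqref{bessel} thus runs from the counting bound up to this value.

\section{Moments of the multiplicity}

The quantities we study are the following.

\begin{definition}
For $\rho>0$, let
\[ \mu_\rho(\mat A)=\binom nk^{-1}\sum_{|\K|=k}N(\K)^\rho . \]
\end{definition}

Thus $\mu_1(\mat A)-1$ is the average number of sets that overlap a $k$-set, and the sum estimated in \cite[Lemmas 8 and 9]{ABG} is its expectation for a random matrix. If $\mu_\rho(\mat A)\le1+\epsilon$, then $\mat A$ is $\epsilon/(2^\rho-1)$-almost $k$-separable. In channel coding, asking that the $\rho$th moment of the number of possible messages tend to $1$ leads to the \emph{listsize capacity} \cite{BL,telatar}.

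Let $N_y$ be the number of $k$-sets with $S(\K)=y$. Then
\begin{equation}\label{fibres}
 \binom nk\mu_\rho(\mat A)=\sum_yN_y^{1+\rho}.
\end{equation}
There are $2^m$ possible sets $y$, so convexity gives a counting bound,
\begin{equation}\label{counting}
 \mu_\rho(\mat A)\ge\left(2^{-m}\binom nk\right)^{\rho}.
\end{equation}
This says nothing once $m\ge\log_2\binom nk$. To describe what happens there, define
\[ F_\rho(t)=\sum_{c=0}^\infty\left(\frac{t^c}{c!}\right)^{1+\rho},\qquad \rho_*=\frac{\lambda}{1-\lambda}\approx2.259, \]
and
\[ g(\rho)=\begin{cases}\rho&\text{if }\rho\le\rho_*,\\ \rho_*+(\rho-\rho_*)\ln(1/\lambda)&\text{if }\rho>\rho_*.\end{cases} \]
Since $\rho_*=(1+\rho_*)\lambda$ and $\ln(1/\lambda)<\lambda<1$, we have $g(\rho)\le\min\{\rho,(1+\rho)\lambda\}$.

We can now state the main result.

\begin{theorem}\label{mainthm}
Fix $\beta\in(0,1)$ and $\rho,\delta>0$. Let $k=n^{1-\beta}$, let $m\le(1-\delta)k\ln n/\lambda^2$, and put
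\[ t=(kn^\rho)^{1/(1+\rho)}\,\ee^{-\lambda^2m/k}. \]
\begin{enumerate}
\item[(a)] If $m\ge(1+\delta)\dfrac{\rho}{(1+\rho)\lambda}\,k\log_2\dfrac nk$, then every $\mbyn$ matrix satisfies
\[ \mu_\rho(\mat A)\ge F_\rho\bigl((1-o(1))t\bigr). \]
\item[(b)] If $m\ge(1+\delta)\dfrac{\rho}{g(\rho)}\,k\log_2\dfrac nk$, then some $\mbyn$ matrix satisfies
\[ \mu_\rho(\mat A)\le F_\rho\bigl((1+o(1))t\bigr). \]
\end{enumerate}
\end{theorem}

The hypothesis of (b) implies that of (a), so under it the minimum of $\mu_\rho$ equals $F_\rho((1+o(1))t)$. For $\rho\le\rho_*$ this hypothesis is just $m\ge(1+\delta)k\log_2(n/k)$. Taking $\rho=1$ gives \eqref{bessel}.

The $c$th term of $F_\rho$ comes from exchanging $c$ redundant columns of $\K$ for $c$ covered columns. The theorem says that no matrix can make these exchanges rarer than a suitable random matrix does, and that in this random matrix all other overlaps are negligible.

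\section{Proof of main result}\label{secproof}

We write
\[ v=n\ee^{-\lambda^2m/k},\qquad c_1=\lceil(1+t)\ln n\rceil, \]
so that $t^{1+\rho}=(k/n)v^{1+\rho}$. In either part of the theorem we have $v\ge n^\delta$ and $t/k\le(n/k)^{-\delta\rho/(1+\rho)}$. Hence there is a constant $\sigma>0$ such that, for large $n$,
\begin{equation}\label{scales}
 t\ge1/n,\qquad c_1\le n^{-\sigma}\min\{k,v\}.
\end{equation}

Two remarks on errors will be useful. First, the terms of $F_\rho(t)$ with $c>c_1$ add up to at most $\sum_{c>\ln n}(\ee/\ln n)^c=n^{-\omega(1)}$. Second, for $\eta,u>0$,
\[ F_\rho((1+\eta)u)\ge F_\rho(u)+\eta\bigl(F_\rho(u)-1\bigr)\ge F_\rho(u)\left(1+\frac\eta2\min\{1,u^{1+\rho}\}\right). \]
As $t\ge1/n$, an additive or relative error of size $n^{-\omega(1)}$ can therefore be absorbed into the $o(1)$ in $F_\rho((1+o(1))t)$.

We start with part (a). The first step is that, in any matrix, a set of about $k$ columns covers at least about $v$ others on average. This use of the Harris inequality is due to M\'ezard and Toninelli \cite{MT}; see also \cite{aldridge,CGHL2}. We give the proof because we need a relative error of $o(1)$. It rests on the standard fact that
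\[ \psi(z)=-z\ln(1-\ee^{-z}),\qquad z>0, \]
attains its maximum $\lambda^2$ at $z=\lambda$.

\begin{lemma}\label{harris}
Fix $\sigma>0$. Let $m\le k\ln n/\lambda^2$ and $(1-n^{-\sigma})k\le b\le k$. In every $\mbyn$ matrix, the average of $\cov(\B)$ over the $b$-sets $\B$ is at least $(1-o(1))v$, uniformly in $b$ and in the matrix.
\end{lemma}

\begin{proof}
Select each column independently with probability $p_0=(b-k^{2/3})/n$. Let $\theta_i$ be the probability that column $i$ is covered by the other selected columns, and let $r_j$ be the weight of row $j$. Increasing events in a product space are positively correlated \cite{harris}, so
\[ \theta_i\ge\prod_{j\in S_i}\left(1-\ee^{-p_0(r_j-1)}\right). \]
Let $I$ be the set of columns that meet no row of weight one, so $|I|\ge n-m$. For $r\ge2$,
\[ -r\ln\left(1-\ee^{-p_0(r-1)}\right)\le\frac{\psi(p_0(r-1))}{p_0}-\ln(1-\ee^{-p_0})\le\frac{\lambda^2}{p_0}+O(\ln n). \]
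Summing over the rows bounds $-\sum_{i\in I}\ln\theta_i$. The inequality of arithmetic and geometric means then gives
\[ \sum_i\theta_i\ge(n-m)\exp\left(-\frac{m}{n-m}\left(\frac{\lambda^2}{p_0}+O(\ln n)\right)\right)=(1-o(1))v. \]
Here we used that $m/k=O(\ln n)$, while $m/n$ and $1-np_0/k$ are $n^{-\Omega(1)}$.

The probability that a uniformly random set of other columns covers $i$ is nondecreasing in the size of that set. By the Chernoff bound, more than $b$ columns are selected with probability at most $\exp(-k^{1/3}/3)$. So a uniform $b$-set that avoids $i$ covers it with probability at least $\theta_i-\exp(-k^{1/3}/3)$. Multiply by $1-b/n$, sum over $i$, and note that $v\ge1$.
\end{proof}

Next we must turn covered columns into multiplicity. The difficulty is that many different sets $\B$ may have the same disjunction, and so give rise to the same $k$-sets. The next lemma shows that this costs almost nothing, however small $\rho$ is. We use the Kruskal--Katona theorem in the form given by Lov\'asz \cite[Problem 13.31]{lovasz}: if a family consists of $\binom zj$ sets of size $j$, where $z\ge j$ is real, then for $i\le j$ its members have at least $\binom zi$ different subsets of size $i$.

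\begin{lemma}\label{shadow}
For $\rho>0$ and $\eta\in(0,1)$ there is $\gamma>0$ with the following property. Take a finite family of sets that is closed under taking subsets, and an integer $f\ge0$. Let $b_c$ be the number of members of size $f+c$. Then
\[ b_0^{1+\rho}\ge\sum_{0\le c\le\gamma f}(1-\eta)^c\,b_c\left(\frac{f^c}{c!}\right)^{1+\rho}. \]
\end{lemma}

\begin{proof}
Put $\kappa=\eta^{1/\rho}/2$, and choose $\gamma<\min\{\kappa,\rho\}$ so small that
\begin{equation}\label{gamma}
 \bigl(\ee(1+1/\gamma)\bigr)^{\gamma(2+\rho)}\le(1+\kappa)^{\rho-\gamma}.
\end{equation}
The claim is trivial if $b_0=0$ or $\gamma f<1$, so assume otherwise. For real $x\ge0$ let
\[ w(x)=\binom{f+x}{f}=\prod_{i=1}^f\left(1+\frac xi\right), \]
and define $x$ by $b_0=w(x)$. By the Kruskal--Katona theorem, $b_c=0$ for $c>x$, while for $c\le x$,
\[ b_c\le\binom{f+x}{f+c}=\binom xc\frac{w(x)}{w(c)}. \]
Since $w(c)\ge f^c/c!$, it is enough to prove that
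\begin{equation}\label{goal}
 \sum_{0\le c\le\min\{x,\gamma f\}}\binom xc(1-\eta)^cw(c)^\rho\le w(x)^\rho .
\end{equation}

Suppose first that $x\le\kappa f$. Then $x+1\le2\kappa f$, and for $c\le x$,
\[ \ln\frac{w(x)}{w(c)}\ge(x-c)\sum_{i=1}^f\frac1{x+i}\ge(x-c)\ln\frac{f+x+1}{x+1}\ge(x-c)\ln\frac1{2\kappa}. \]
So $w(c)^\rho\le\eta^{x-c}w(x)^\rho$. Now $\sum_{c\le x}\binom xc(1-\eta)^c\eta^{x-c}$ is the Taylor polynomial of $z^x$ about $\eta$, of degree $\lfloor x\rfloor$, evaluated at $z=1$. The remainder is nonnegative, so this sum is at most $1$. This gives \eqref{goal}.

Suppose instead that $x>\kappa f$, and let $c_0=\lfloor\gamma f\rfloor$. For $c\le c_0$ we have
\[ \binom xc\le\left(\frac xf\right)^c\frac{f^c}{c!}\le\left(1+\frac xf\right)^{\gamma f}w(c_0). \]
The sum in \eqref{goal} has $c_0+1\le w(c_0)$ terms, so it is at most $(1+x/f)^{\gamma f}w(c_0)^{2+\rho}$. Also $w(c_0)\le(\ee(1+f/c_0))^{c_0}\le(\ee(1+1/\gamma))^{\gamma f}$. By \eqref{gamma}, the sum is at most $(1+x/f)^{\rho f}\le w(x)^\rho$.
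\end{proof}

\begin{proof}[Proof of Theorem \ref{mainthm}(a)]
Fix $\eta\in(0,1/2)$ and take $\gamma$ from Lemma \ref{shadow}. For a set $y$ of rows, let $V_y=\{i:S_i\subseteq y\}$. If $|V_y|\ge k$, apply the lemma with $f=|V_y|-k$ to the family
\[ \{D\subseteq V_y:S(V_y\setminus D)=y\}. \]
Then $b_c$ counts the $(k-c)$-sets $\B$ with $S(\B)=y$, and in particular $b_0=N_y$. Each such $\B$ has $\cov(\B)=f+c$. Moreover, every $(k-c)$-set with $\cov(\B)\ge(1+1/\gamma)c$ is counted for $y=S(\B)$, and has $c\le\gamma f$. Summing over $y$ and using \eqref{fibres}, we get
\[ \binom nk\bigl(\mu_\rho(\mat A)-1\bigr)\ge\sum_{c=1}^{c_1}\frac{(1-\eta)^c}{c!^{1+\rho}}\sum_{|\B|=k-c}\bigl(\cov(\B)-(1+1/\gamma)c\bigr)_+^{c(1+\rho)} . \]
The last summand is a convex nondecreasing function of $\cov(\B)$. By Jensen's inequality, Lemma \ref{harris} and \eqref{scales}, its average is at least $((1-o(1))v)^{c(1+\rho)}$, uniformly in $c\le c_1$. Also $\binom n{k-c}/\binom nk\ge((k-c)/n)^c$. Hence, for large $n$,
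\[ \mu_\rho(\mat A)\ge\sum_{c=0}^{c_1}\frac{\bigl((1-\eta)(1-o(1))t^{1+\rho}\bigr)^c}{c!^{1+\rho}}\ge F_\rho((1-\eta)t)-n^{-\omega(1)}\ge F_\rho((1-2\eta)t). \]
As $\eta$ was arbitrary, this proves (a).
\end{proof}

For part (b) we use the following random matrix, defined whenever $m=\Theta(k\ln n)$. Let
\[ d=\lfloor\lambda m/k\rfloor,\qquad q=\lfloor m/d\rfloor,\qquad p=1-\ee^{-k/q}. \]
Form $d$ blocks of $q$ rows, and leave any remaining rows zero. Each column has a single $\one$ in each block, in a uniformly random position, and all these positions are independent. This is the concatenation of Kautz and Singleton \cite{KS} applied to a random code, and a close relative of the design in \cite{JAS}.

We have $k/q=\lambda+O(1/d)$, so $p\to1/2$, and $q>k$ for large $n$. Since $\psi'(\lambda)=0$,
\[ d\ln\frac1p=\frac{dq}k\,\psi\left(\frac kq\right)=\frac{\lambda^2m}k+O\left(\frac1d\right), \]
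and therefore
\begin{equation}\label{pd}
 np^d=(1+o(1))v.
\end{equation}

Fix a $k$-set $\K$ and write $N=N(\K)$. By symmetry, $\E\mu_\rho(\mat A)=\E N^\rho$. As in \cite{CGHL1}, we treat separately the sets that are near $\K$ and those that are far from it. The near sets give the main term.

\begin{lemma}\label{near}
Under the hypotheses of Theorem \ref{mainthm}(b), there is a constant $\gamma_1>0$ for which the following holds. Let $N'$ be the number of $k$-sets $\L$, including $\K$, with $S(\L)=S(\K)$ and $|\K\setminus\L|\le\gamma_1k$. Then
\[ \E(N')^\rho\le F_\rho\bigl((1+o(1))t\bigr). \]
\end{lemma}

This is proved in Appendix \ref{appnear}. For the far sets we need an estimate within one block. Throw $k$ balls independently and uniformly into $q$ cells, and let $Y$ be the set of occupied cells. Let $P_c(y)$ be the conditional probability that $Y=y$, given the first $k-c$ balls, and put
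\[ G_c(\rho)=\E\sum_yP_c(y)^{1+\rho}=\E\,P_c(Y)^\rho . \]
Two $k$-sets with exactly $k-c$ columns in common have the same disjunction with probability $G_c(1)^d$.

\begin{lemma}\label{block}
Fix $\rho>0$, and let $k\to\infty$ with $k/q\to\lambda$. Then $\ln G_c(\rho)\le-g(\rho)c+o(k)$, uniformly in $0\le c\le k$.
\end{lemma}

The proof is in Appendix \ref{appblock}. From it we obtain a rough bound on every moment of $N$, by iterating Rosenthal's inequality in the manner of Gin\'e, Lata{\l}a and Zinn \cite{GLZ}.

\begin{lemma}\label{rough}
For fixed $\rho>0$ and $m=\Theta(k\ln n)$,
\[ \ln\E N^\rho\le k\left(\rho\ln\frac nk-g(\rho)d\right)_++o(k\ln n). \]
\end{lemma}

\begin{proof}
Rosenthal's inequality \cite{rosenthal} gives a constant $C=C(\rho)$ such that independent nonnegative random variables $\xi_j$ satisfy
\[ \E\Bigl(\sum_j\xi_j\Bigr)^{1+\rho}\le C\sum_j\E\xi_j^{1+\rho}+C\Bigl(\sum_j\E\xi_j\Bigr)^{1+\rho}. \]
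Let $\ell=\lfloor n/k\rfloor$, and let $X_{ij}$, for $i\le k$ and $j\le\ell$, be independent copies of a random column. For a nonnegative function $h$ of $k$ columns, set
\[ Z=\sum_{j_1,\dots,j_k}h(X_{1j_1},\dots,X_{kj_k}),\qquad h_J=\E\bigl(h(X_{11},\dots,X_{k1})\mid X_{i1},\,i\in J\bigr). \]
Then
\begin{equation}\label{iterated}
 \E Z^{1+\rho}\le C^k\sum_{J\subseteq\{1,\dots,k\}}\ell^{\,k+\rho(k-|J|)}\,\E h_J^{1+\rho}.
\end{equation}
To see this, condition on the $X_{ij}$ with $i\ge2$, and apply Rosenthal's inequality to the sum over $j_1$. This produces two $(k-1)$-fold sums of the same form. In one the first argument of $h$ is frozen at $X_{11}$, and it carries a factor $\ell$. In the other the first argument is averaged out, and it carries a factor $\ell^{1+\rho}$. Induction on $k$ gives \eqref{iterated}.

Now fill the array $(X_{ij})$ with $k\ell$ columns of $\mat A$, whose indices are distinct and chosen uniformly at random. Let $h$ be the indicator that the disjunction is $y$. Then
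\[ \E(Z\mid\mat A)=\ell^kN_y\Big/\binom nk=\ee^{-O(k)}N_y, \]
so Jensen's inequality gives $\E N_y^{1+\rho}\le\ee^{O(k)}\E Z^{1+\rho}$. The blocks are independent, so for $|J|=k-c$ the sum of $\E h_J^{1+\rho}$ over all $y$ is $G_c(\rho)^d$. From \eqref{fibres}, \eqref{iterated} and $\ell^k\le\binom nk$ we get
\[ \E N^\rho\le\ee^{O(k)}\max_{0\le c\le k}\left(\frac nk\right)^{\rho c}G_c(\rho)^d . \]
Lemma \ref{block} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mainthm}(b)]
Let $N''=N-N'$. The hypothesis gives
\[ d\ge(1+\delta-o(1))\frac{\rho}{g(\rho)}\ln\frac nk\ge(1+\delta-o(1))\ln\frac nk. \]
We have $\binom kc\binom{n-k}c\le(2\ee)^k(n/k)^c$ and $g(1)=1$. So, by Lemma \ref{block},
\[ \E N''=\sum_{c>\gamma_1k}\binom kc\binom{n-k}cG_c(1)^d\le\ee^{-\Omega(k\ln n)}. \]
Since $g$ is continuous, there is $\rho'>\rho$ with $\rho'/g(\rho')<(1+\delta)\rho/g(\rho)$. Lemma \ref{rough} gives $\E N^{\rho'}\le\ee^{o(k\ln n)}$. By H\"older's inequality,
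\[ \E(N'')^\rho\le\Pr(N''\ge1)^{1-\rho/\rho'}\bigl(\E N^{\rho'}\bigr)^{\rho/\rho'}\le\ee^{-\Omega(k\ln n)}. \]
Recall that $N'\ge1$. Using subadditivity if $\rho\le1$, and Minkowski's inequality if $\rho>1$, we find that $\E N^\rho\le(1+n^{-\omega(1)})\E(N')^\rho$. By Lemma \ref{near}, $\E\mu_\rho(\mat A)\le F_\rho((1+o(1))t)$, and some matrix does at least as well as the mean.
\end{proof}

Lemma \ref{rough} also covers the other side of the counting bound. If $\rho\le\rho_*$ and $m\sim ak\log_2(n/k)$ with $0<a<1$, it shows that \eqref{counting} is tight up to a factor $1+o(1)$ in the exponent.

\section{Rates for nonadaptive group testing}

We now ask how many tests are needed to keep a given moment of the multiplicity close to $1$.

\begin{definition}
Let $M_\rho(n,k,\epsilon)$ be the least $m$ for which some $\mbyn$ matrix has $\mu_\rho(\mat A)\le1+\epsilon$.
\end{definition}

For any random matrix, the union bound $\sum_{\L\ne\K}\Pr(S(\L)=S(\K))$, averaged over $\K$, is $\E\mu_1(\mat A)-1$. So $M_1(n,k,\epsilon)$ is precisely the least number of tests with which this bound can certify an error probability of at most $\epsilon$, whatever the distribution of the design.

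\begin{theorem}\label{ratethm}
Fix $\beta\in(0,1)$ and $\rho,\epsilon>0$, and let $k=n^{1-\beta}$. Define $t_\epsilon>0$ by $F_\rho(t_\epsilon)=1+\epsilon$, and put
\[ m_0=\frac k{\lambda^2}\left(\frac{\ln k+\rho\ln n}{1+\rho}-\ln t_\epsilon\right),\qquad R_\rho(\beta)=\frac{(1+\rho)\lambda\beta}{1+\rho-\beta}. \]
\begin{enumerate}
\item[(a)] We always have $M_\rho(n,k,\epsilon)\ge\max\left\{\log_2\binom nk-O(1),\ m_0-o(k)\right\}$.
\item[(b)] If $R_\rho(\beta)<g(\rho)/\rho$, then $M_\rho(n,k,\epsilon)=m_0+o(k)$. This condition holds if $\rho\le\rho_*$ and $R_\rho(\beta)<1$, and it holds for every $\rho$ if $\beta\le1/2$.
\item[(c)] If $\rho\le\rho_*$ or $\beta\le1/2$, then
\[ \lim_{n\to\infty}\frac{\log_2\binom nk}{M_\rho(n,k,\epsilon)}=\min\{1,R_\rho(\beta)\}. \]
\end{enumerate}
\end{theorem}

Table \ref{ratetable} compares the case $\rho=1$ with the earlier results. For $\beta\le2/(1+2\lambda)$ we improve \eqref{oldrate} by a factor $\ee\lambda^2\approx1.31$, and for larger $\beta$ we reach rate $1$.

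\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\hline
$\beta$ & 0.3 & 0.5 & 0.7 & 0.8 & 0.9\\
\hline
Union bound, independent entries \cite{ABG} & 0.187 & 0.354 & 0.572 & 0.708 & 0.868\\
Union bound, best design (Theorem \ref{ratethm}) & 0.245 & 0.462 & 0.746 & 0.924 & 1\\
Almost separability (Theorem \ref{capacity}) & 0.297 & 0.693 & 1 & 1 & 1\\
\hline
\end{tabular}
\caption{Rates for $k=n^{1-\beta}$. The last two lines are optimal for their criteria.}\label{ratetable}
\end{table}

\begin{proof}
Adding a row cannot increase any multiplicity, so the minimum of $\mu_\rho$ is nonincreasing in $m$. For a fixed real $\eta$, take $m=\lfloor m_0+\eta k\rfloor$. Then
\[ t\to t_\epsilon\ee^{-\lambda^2\eta},\qquad \frac{\lambda^2m}{k\ln n}\to1-\frac{\beta}{1+\rho},\qquad\frac{k\log_2(n/k)}m\to R_\rho(\beta). \]
The middle limit lies strictly between $\rho\beta/(1+\rho)$ and $1$, so Theorem \ref{mainthm}(a) applies for some $\delta>0$. If $\eta<0$, it shows that every matrix has $\mu_\rho>1+\epsilon$ for large $n$. Together with \eqref{counting}, this proves (a).

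If $R_\rho(\beta)<g(\rho)/\rho$, then Theorem \ref{mainthm}(b) applies as well, and taking $\eta>0$ gives the formula in (b). For $\rho\le\rho_*$ the condition reads $R_\rho(\beta)<1$. If $\beta\le1/2$, then $R_\rho(\beta)\le(1+\rho)\lambda/(1+2\rho)<1$. For $\rho>\rho_*$ this bound is also less than $g(\rho)/\rho$, because then $g(\rho)>0.36\rho+1.4>(1+\rho)\lambda/2$.

In (c), only the upper bound on $M_\rho$ for $\rho\le\rho_*$ and $R_\rho(\beta)\ge1$ remains. Take $m=\lceil(1+\delta)k\log_2(n/k)\rceil$ with $\delta$ small. Then Theorem \ref{mainthm}(b) applies and $t\to0$, so $M_\rho(n,k,\epsilon)\le m$ for large $n$.
\end{proof}

These rates join the two known ones from Section 2. As $\rho\to0$, the expression $\min\{1,R_\rho(\beta)\}$ tends to $\min\{1,\lambda\beta/(1-\beta)\}$, the optimal rate for almost separability. As $\rho\to\infty$ it tends to $\lambda\beta$, the rate of the almost disjunct matrices of \cite{JAS}.

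The theorem also decides, for all $\rho>0$ and $\beta\in(0,1)$, when the counting bound can be met asymptotically. This happens if and only if $R_\rho(\beta)\ge1$, that is,
\[ \beta\ge\frac{1+\rho}{1+(1+\rho)\lambda}. \]
Indeed, the condition is necessary by (a). It can hold for some $\beta<1$ only when $\rho<\rho_*$, so it is sufficient by (c).

Finally, the lottery phenomenon seen in \cite{CGHL1} cannot be removed by changing the design.

\begin{corollary}\label{lottery}
Let $0<\beta<2/(1+2\lambda)$ and $k=n^{1-\beta}$, and let $m^*$ be as in Theorem \ref{capacity}. Every matrix with $(1+o(1))m^*$ rows satisfies
\[ \mu_1(\mat A)\ge\exp\left(n^{a-o(1)}\right),\qquad\text{where } a=\min\left\{\frac\beta2,\ 1-\frac\beta2-\lambda\beta\right\}>0. \]
\end{corollary}

\begin{proof}
Since $1/(2\lambda)<1$ and $\max\{\lambda\beta,1-\beta\}<1$, Theorem \ref{mainthm}(a) applies with $\rho=1$. Here $t=n^{a+o(1)}$, and $\ln F_1(t)\sim2t$ as $t\to\infty$.
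\end{proof}

\section{Conclusions and further work}

For $k=n^{1-\beta}$, we have found the least number of overlaps in a matrix whose number of rows lies between the counting bound and $k\ln n/(\ln2)^2$, a constant factor away from both. This gives the exact reach of the method of \cite{ABG}. With the right matrix it attains the optimal group testing rate for $\beta\ge2/(1+2\ln2)$. For smaller $\beta$ it falls short with every matrix.

Some cases remain. When $\rho>\rho_*$ and $R_\rho(\beta)\ge g(\rho)/\rho$, which requires $\beta>1/2$, we do not know whether the lower bound of Theorem \ref{ratethm}(a) is attained. We have made no attempt to optimise $g$ above $\rho_*$. We have also not described the minimum of $\mu_\rho$ precisely when $m=(1+o(1))\log_2\binom nk$, nor treated $k=n^{o(1)}$ or $k=n^{1-o(1)}$. Lastly, our extremal matrices are random, and it would be interesting to attain \eqref{bessel} with an explicit code.

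\appendix

\section{Asymptotic analysis of the near sets}\label{appnear}

\begin{proof}[Proof of Lemma \ref{near}]
Let $r=\lceil\rho\rceil$ and $\alpha=\rho/r\in(0,1]$. Let $\gamma_0>0$ be a small constant, and take $\gamma_1=\gamma_0/r$. The implied constants below do not depend on $\gamma_0$.

\emph{Step 1: reduction to one block.} Let $Y_j$ be the part of $S(\K)$ in block $j$, and let $f=\cov(\K)$. Call a row \emph{private} to $i\in\K$ if $i$ is the only column of $\K$ with a $\one$ there. For $\cU\subseteq\K$, let $\pi_j(\cU)$ be the number of rows of block $j$ that are private to a member of $\cU$.

Let $\mathcal G$ record the columns of $\K$, and also which other columns $\K$ covers. Given $\mathcal G$, the covered columns have independent uniform positions in each $Y_j$.

Now $(N')^r$ counts $r$-tuples $(\L_1,\dots,\L_r)$. Group them according to the set $\cU=\bigcup_h(\K\setminus\L_h)$, whose size $u$ is at most $\gamma_0k$. Each $\L_h$ consists of $\K\setminus\cU$ together with $u$ columns taken from $\cU$ and the covered columns. So there are at most $\binom{f+u}u^r$ candidate tuples for a given $\cU$. A candidate uses at most $ru$ columns outside $\K$. If it is to be counted, these must hit every row private to a member of $\cU$. Different rows of a block must be hit by different columns, so this has conditional probability at most $\prod_j\xi_j^{\pi_j(\cU)}$, where $\xi_j=\min\{1,ru/|Y_j|\}$. Thus
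\[ \E\bigl((N')^r\mid\mathcal G\bigr)\le1+\sum_{1\le u\le\gamma_0k}\ \sum_{|\cU|=u}\binom{f+u}u^r\prod_{j=1}^d\xi_j^{\pi_j(\cU)}. \]
We raise this to the power $\alpha$, using the concavity and subadditivity of $z^\alpha$ as in Gallager's bound \cite{gallager}. This gives
\[ \E\bigl((N')^\rho\mid\mathcal G\bigr)\le1+\sum_{1\le u\le\gamma_0k}\ \sum_{|\cU|=u}\frac{(f+u)^{\rho u}}{u!^\rho}\prod_{j=1}^d\xi_j^{\alpha\pi_j(\cU)}. \]

A binomial variable $X$ satisfies $(\E X^i)^{1/i}\le\E X+i$ for integers $i\ge1$. This follows by induction and Minkowski's inequality from $\E X^i=\E X\cdot\E(X'+1)^{i-1}$, where $X'$ has one trial fewer. Given the columns of $\K$, the variable $f$ is binomial with mean at most $n\prod_j(|Y_j|/q)$. Taking $i=ru$, we see that the conditional mean of $(f+u)^{\rho u}$ is at most
\[ \Bigl(n\prod_j\frac{|Y_j|}q+(r+1)u\Bigr)^{\rho u}\le\bigl(np^d+(r+1)u\bigr)^{\rho u}\prod_j\max\left\{1,\frac{|Y_j|}{pq}\right\}^{\rho u}. \]
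The blocks are independent, so
\begin{equation}\label{nearsum}
 \E(N')^\rho\le1+\sum_{1\le u\le\gamma_0k}T_u,\qquad T_u=\frac{k^u\bigl(np^d+(r+1)u\bigr)^{\rho u}H_u^d}{u!^{1+\rho}},
\end{equation}
where, for any fixed $\cU$ of size $u$,
\[ H_u=\E\left(\xi_1^{\alpha\pi_1(\cU)}\max\left\{1,\frac{|Y_1|}{pq}\right\}^{\rho u}\right). \]

\emph{Step 2: the estimate in one block.} Put $\zeta=(u/k)^{\alpha/2}$, so that $1/k\le u/k\le\zeta^2\le1$. We claim that
\begin{equation}\label{Hu}
 H_u\le p^u\ee^{O(u\zeta)}.
\end{equation}
Let $W$ be the number of rows of the block occupied by $\K\setminus\cU$. Then $W\le|Y_1|\le W+u$ and $\E W=pq+O(u)$. Moving one column changes $W$ by at most $1$. By the bounded differences inequality \cite{mcdiarmid}, each of the events $\pm(W-\E W)\ge zq$ has probability at most $\ee^{-2kz^2}$, for $z\ge0$.

If $W<q/4$, the quantity inside $H_u$ is at most $1$. For small $\gamma_0$ and large $n$ we have $\E W\ge0.4q$, so this event has probability at most $\ee^{-k/25}\le p^u/k$. Its contribution is within the error allowed in \eqref{Hu}.

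If $W\ge q/4$, then $\xi_1^\alpha\le(4r)^\alpha\zeta^2\le\zeta$ for small $\gamma_0$. Reveal the positions of the columns of $\cU$ one at a time. Give a column weight $1$ if it lands in one of the $W$ rows, weight $\zeta$ if it lands in a row that is still empty, and weight $1/\zeta$ otherwise. Now $\pi_1(\cU)$ is at least the number of columns of the second kind minus the number of the third kind. So $\zeta^{\pi_1(\cU)}$ is at most the product of the weights. Given the past, each weight has mean at most
\[ \frac Wq+\zeta+\frac u{q\zeta}\le\frac Wq+2\zeta. \]
Writing $\Delta=(W-\E W)_+/q$, the contribution to $H_u$ is therefore at most
\[ \E\left(\left(\frac Wq+2\zeta\right)^u\max\left\{1,\frac{W+u}{pq}\right\}^{\rho u}\right)\le p^u\ee^{O(u\zeta)}\,\E\,\ee^{Cu\Delta} \]
for a constant $C$. Finally,
\[ \E\,\ee^{Cu\Delta}\le1+\int_0^\infty Cu\,\ee^{Cuz-2kz^2}\,\mathrm dz\le\exp\left(O\left(\frac u{\sqrt k}+\frac{u^2}k\right)\right)=\ee^{O(u\zeta)}. \]
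This proves \eqref{Hu}.

\emph{Step 3: summation.} By \eqref{pd}, we have $kp^d(np^d)^\rho=(1+o(1))t^{1+\rho}$. Hence
\[ T_u\le\left(\frac{t^u}{u!}\right)^{1+\rho}\Bigl((1+o(1))\bigl(1+O(u/v)\bigr)^\rho\,\ee^{O(d\zeta)}\Bigr)^u . \]
For $u\le c_1$, the expression raised to the power $u$ is $1+o(1)$ uniformly, by \eqref{scales}. These terms and the initial $1$ in \eqref{nearsum} add up to at most $F_\rho((1+o(1))t)$.

For $u>c_1$, both $t/u$ and $t/v$ tend to $0$. Using $u!\ge(u/\ee)^u$, we get, for large $n$,
\[ T_u^{1/u}\le(1+o(1))\frac{\ee t}u\left(\frac{\ee t}u+O\left(\frac tv\right)\right)^\rho\ee^{O(d\zeta)}\le\frac tu\,\ee^{O(d\zeta)}. \]
Recall that $d=O(\ln n)$. If $\zeta\le1/\ln n$, the right-hand side is $O(1/\ln n)$. Otherwise $u\ge k/(\ln n)^{2/\alpha}$, so $t/u\le n^{-\sigma+o(1)}$ by \eqref{scales}. As $\zeta\le\gamma_0^{\alpha/2}$, we can choose $\gamma_0$ so that $\ee^{O(d\zeta)}\le n^{\sigma/2}$, and the right-hand side is again $O(1/\ln n)$. The terms with $u>c_1\ge\ln n$ therefore add up to $n^{-\omega(1)}$, which can be absorbed.
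\end{proof}

\section{Explicit bounds for one block}\label{appblock}

\begin{proof}[Proof of Lemma \ref{block}]
For $\rho<\rho_*$, Jensen's inequality gives $G_c(\rho)\le G_c(\rho_*)^{\rho/\rho_*}$. For $\rho>\rho_*$, we use $P_c(Y)\le(k/q)^c$, which holds because the last $c$ balls must land in a given set of at most $k$ cells. This gives $G_c(\rho)\le(k/q)^{c(\rho-\rho_*)}G_c(\rho_*)$. So it is enough to treat $\rho=\rho_*$. Write
\[ s=1+\rho_*=\frac1{1-\lambda}=3.25889\ldots, \]
and note that $\rho_*=s\lambda$.

Let $b=k-c$, and suppose that the first $b$ balls occupy $W$ cells. If $y$ consists of these cells and $j$ others, then for every $x>0$,
\[ P_c(y)=\frac{c!}{q^c}\,[z^c]\,\ee^{Wz}(\ee^z-1)^j\le\frac{c!}{(qx)^c}\,\ee^{Wx}(\ee^x-1)^j, \]
where $[z^c]$ extracts a coefficient. In the same way, for every $w>0$,
\[ \Pr(W=i)\le\binom qi\frac{b!}{(qw)^b}(\ee^w-1)^i. \]
Summing over $y$ and then over $i$, by the binomial theorem, gives
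\[ G_c(\rho_*)\le\left(\frac{c!}{(qx)^c}\right)^s\frac{b!}{(qw)^b}\Bigl(1+(\ee^x-1)^s+\ee^{sx}(\ee^w-1)\Bigr)^q . \]

By passing to a subsequence, we may suppose that $c/q\to a\in[0,\lambda]$. Then $b/q\to\tau=\lambda-a$. The case $a=0$ is trivial, as $G_c\le1$. Otherwise Stirling's formula shows that, for fixed $x$ and $w$, the upper limit of $(\ln G_c(\rho_*)+\rho_*c)/q$ is at most
\[ \Phi=sa\ln\frac{2a}{\ee x}+\tau\ln\frac\tau{\ee w}+\ln\Bigl(1+(\ee^x-1)^s+\ee^{sx}(\ee^w-1)\Bigr), \]
where $0\ln0=0$. We must show that $\inf_{x,w}\Phi\le0$ for each $a\in(0,\lambda]$. There are three ranges.

\emph{The range $0<a\le0.15$.} Put $z=sa$, and take $x=2a$ and $w=\tau\ee^{-z}$. Let $J$ be Poisson with mean $\tau$, let $U=|J-1|$, and let $D=(\ee^{2a}-1)^s$. Expanding $\ee^w$ as a power series gives
\[ \Phi=\tau z+\ln\left(\E\,\ee^{-zU}+D\ee^{-z-\tau}\right). \]
We have $\E U=\tau-1+2\ee^{-\tau}=\tau+\ee^a-1<1$. So $\E\,\ee^{-zU}\ge\ee^{-z}$, and
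\[ \Phi\le\tau z+\ln\E\,\ee^{-zU}+D\ee^{-\tau}. \]
For $\theta\ge0$, the second derivative of $\ln\E\,\ee^{-\theta U}$ is the variance of $U$ under the law tilted by $\ee^{-\theta U}$. This is at most the tilted mean of $(U-\frac12)^2=\frac14+U(U-1)$. The function $U(U-1)$ is nondecreasing on the nonnegative integers, so the tilt cannot increase its mean. Also
\[ \E\,U(U-1)\le\tfrac13\E\,J(J-1)(J-2)=\tfrac13\tau^3<\tfrac18. \]
The second derivative is therefore at most $3/8$, and $\ln\E\,\ee^{-zU}\le-z\E U+3z^2/16$. Hence
\[ \Phi\le-z(\ee^a-1)+\frac{3z^2}{16}+D\ee^{-\tau}\le a^2\left(-s+\frac{3s^2}{16}+\frac{D\ee^{-\tau}}{a^2}\right). \]
Here $s-3s^2/16>1.26$. Since $s>2$, the quantity $D\ee^{-\tau}/a^2$ increases with $a$, and at $a=0.15$ it is less than $0.85$. So $\Phi<0$.

\emph{The range $0.15\le a\le0.45$.} For fixed $x$ and $w$, the function $\Phi$ is convex in $a$. So it is negative on an interval if it is negative at both ends. Two choices suffice, with values rounded to three decimal places:
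\begin{center}
\begin{tabular}{ccccc}
\hline
Interval & $x$ & $w$ & $\Phi$ at left end & $\Phi$ at right end\\
\hline
$[0.15,0.25]$ & $0.37$ & $0.25$ & $-0.009$ & $-0.055$\\
$[0.25,0.45]$ & $0.52$ & $0.14$ & $-0.035$ & $-0.026$\\
\hline
\end{tabular}
\end{center}

\emph{The range $0.45\le a\le\lambda$.} Take $x=\lambda$ and $w=2^{1-s}\tau$, or let $w\to0$ if $\tau=0$. By Bernoulli's inequality, $2+2^s(\ee^w-1)\le2\exp(2^{s-1}w)=2\ee^\tau$. Using $s(1-\lambda)=1$, we obtain
\[ \Phi\le sa\ln\frac a\lambda+(1+\rho_*\lambda)(\lambda-a). \]
The right-hand side is convex in $a$, vanishes at $a=\lambda$, and is less than $-0.009$ at $a=0.45$. It is therefore nonpositive throughout the range.
\end{proof}

\end{document}
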